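\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\mathrm{sm}}

\title{Approximation Rates for Algorithmic Trading\\ and Stochastic Integration}
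\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a L\'evy filtration, every stochastic integral is a limit of integrals of simple strategies with neural network coefficients. We determine how large the networks must be. We consider square-integrable L\'evy drivers with jump activity at most $\beta\in(0,2]$, and bounded integrands that are Lipschitz in the past of the driver and whose time discretizations converge with some order $\gamma>0$. Strategies that trade on a grid and at first exit times, using $N$ units in four hidden layers, approximate the integrand uniformly in time, and its integral against every semimartingale, at the rate
\[
\frac{\log\log N}{(\log N)^{3/2}}+\Bigl(\frac{\log\log N}{\log N}\Bigr)^{1/\beta}.
\]
For $\gamma\le1/4$ and logistic or piecewise polynomial sigmoidal activations, this is the exact worst-case order for such strategies, and further layers do not improve it. One hidden layer attains it up to a factor $(\log\log N)^{5/2}$ if $\beta=2$ or if the Gaussian part and the jumps act in orthogonal directions.
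\end{abstract}

\noindent\textbf{Keywords.} Neural networks; approximation rates; stochastic integration; semimartingale topology; L\'evy processes

\noindent\textbf{MSC 2020.} Primary 60H05; Secondary 41A25, 41A46, 60G51, 68T07

\noindent\textbf{JEL classification.} C45; G13

\section{Introduction}

A trading algorithm converts finitely many market observations into positions, using a finite amount of computation. In the deep hedging approach of \citet{BGTW}, this conversion is performed by neural networks. The universal approximation theorems of \citet{Cyb} and \citet{Hor} show that nothing is lost as the networks grow. They do not say what size is needed for a given accuracy.

In continuous time, both the positions and the resulting gains have to be approximated. We work on $[0,1]$, write $Z^*=\sup_{0<t\le1}|Z_t|$, and let $H\cdot X$ denote the stochastic integral over $(0,\cdot\,]$. Positions are compared through $(V-U)^*$, which controls uniform convergence in probability (ucp). Gains are compared in the semimartingale topology $\mathcal T_\sm$ of \citet{Em}, which is induced by
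\[
\|Z\|_\sm=\sup\bigl\{\E[1\wedge(H\cdot Z)^*]:H\text{ predictable},\ |H|\le1\bigr\}.
\]

\citet[Theorem~1.1]{AS} consider the filtration of a L\'evy process $Y$ and simple strategies whose coefficients are networks with one hidden layer, evaluated at finitely many stopped observations of $Y$. They prove that the integrals of these \emph{algorithmic strategies} approximate every stochastic integral in $\mathcal T_\sm$, and that the strategies approximate every adapted c\`agl\`ad integrand in ucp. \citet{Ar} extends the density of the integrals to more general observation processes. Both results are qualitative, and \citet[Section~5]{AS} ask for rates and for bounds on the size of the networks. We obtain them for both assertions of their theorem, with an arbitrary semimartingale as integrator.

For $\beta\in(0,2]$, let $\mathcal Y_\beta$ be the class of non-deterministic L\'evy processes in $\R^d$, with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$, such that
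\begin{equation}\label{eq:Y}
\E|Y_1|^2\le1,\qquad\int(|x|^2\wedge r^2)\,\nu(\dd x)\le r^{2-\beta}\quad(0<r\le1).
\end{equation}
Every non-deterministic square-integrable L\'evy process has a multiple in $\mathcal Y_2$, and one in $\mathcal Y_\beta$ whenever $\beta$ exceeds its Blumenthal--Getoor index. We use the completed natural filtration $(\mathcal F_t)$ of $Y$ and set
\[
\eps_N=\one_{\{\Sigma\ne0\}}\frac{\log\log N}{(\log N)^{3/2}}+\one_{\{\nu\ne0\}}\Bigl(\frac{\log\log N}{\log N}\Bigr)^{1/\beta}.
\]
The class $\mathcal V=\mathcal V(\gamma,K)$ consists of the integrands that, on the dyadic grid of mesh $1/m$, are within $Km^{-\gamma}$ of bounded functions of the observed path that are $1$-Lipschitz for the supremum norm (Definition~\ref{def:V}). Examples with $\gamma=1/4$ are functions of the current value, the running maximum and the running integral of $Y$. The class $\mathcal A_{N,L}$ consists of the strategies with at most $N$ units in total and at most $L$ hidden layers that trade at deterministic times, or on a grid and at one first exit time per grid interval (Definition~\ref{def:A}). The elements of $\mathcal A_{N,1}$ are algorithmic strategies in the sense of \citet{AS}. As there, the activation $\psi$ is bounded, Borel and sigmoidal, that is, $\psi(-\infty)=0$ and $\psi(+\infty)=1$.

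\begin{theorem}\label{thm:upper}
There are constants $C,N_0$, depending only on $d,\beta,\gamma,K$, such that the following holds for all $Y\in\mathcal Y_\beta$, $V\in\mathcal V$ and $N\ge N_0$.
\begin{enumerate}[label=(\alph*)]
\item Some $U^N\in\mathcal A_{N,4}$ satisfies $\|(V-U^N)^*\|_2\le C\eps_N$.
\item If $\beta=2$, or if $\nu$ is concentrated on $\ker\Sigma$, then some $U^N\in\mathcal A_{N,1}$ satisfies
\[\|(V-U^N)^*\|_2\le C(\log\log N)^{5/2}\eps_N.\]
\item Let $\delta_N$ be the bound in (a) or (b). For every semimartingale $X$, the sequence $\delta_N^{-1}(V-U^N)\cdot X$ is bounded in the topological vector space of semimartingales. If $X=M+A$ with a square-integrable martingale $M$ and a process $A$ of finite variation, then
\[\|(V-U^N)\cdot X\|_\sm\le C\bigl(\|M_1\|_2+\|\operatorname{Var}(A)_1\|_2\bigr)\delta_N.\]
\end{enumerate}
\end{theorem}

The strategies do not depend on $X$. The condition in (b) covers Brownian motion and all drivers without Gaussian part. It also holds if the continuous martingale part of the driver and the remainder are observed as separate coordinates. The next result shows that both terms of $\eps_N$ are needed, including the iterated logarithms.

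\begin{theorem}\label{thm:lower}
Let $\gamma\le1/4$, and let $\psi$ be logistic or piecewise polynomial with finitely many pieces. There is $c>0$ such that the following holds for all large $N$. Let $Y\in\mathcal Y_\beta$ be either
\begin{enumerate}[label=(\alph*)]
\item $(W,0,\dots,0)$ for a standard Brownian motion $W$, or
\item the pure-jump process defined by \eqref{eq:nu}, which depends on $N$ only if $\beta=2$.
\end{enumerate}
Then there are $V\in\mathcal V$ and a martingale $X$ with $\|X_1\|_2\le1$, both allowed to depend on $N$, such that for every $L$ and every $U\in\mathcal A_{N,L}$,
\[
\|(V-U)\cdot X\|_\sm\ge c\eps_N\qquad\text{and}\qquad\PP\bigl((V-U)^*\ge c\eps_N\bigr)\ge c.
\]
\end{theorem}

For such $\gamma$ and $\psi$, for $L\ge4$, and with $X$ ranging over the martingales with $\|X_1\|_2\le1$, the two theorems give
\[
\sup_{Y\in\mathcal Y_\beta}\,\sup_{V\in\mathcal V}\,\sup_X\,\inf_{U\in\mathcal A_{N,L}}\|(V-U)\cdot X\|_\sm\asymp
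\begin{cases}(\log N)^{-3/2}\log\log N,&0<\beta<2/3,\\(\log\log N/\log N)^{1/\beta},&2/3\le\beta\le2.\end{cases}
\]

The closest quantitative result for predictable processes is due to \citet{KLS}. They obtain best $N$-term rates in $L^2(\PP\otimes\dd t)$ for Brownian filtrations, assuming Malliavin regularity and a compressible chaos expansion. That norm controls neither the ucp distance nor integrals against general semimartingales. For Lipschitz operators, mean-square approximation and learning rates are known to be subalgebraic; see \citet{AGM}, \citet{Lan} and \citet{Liu}. Here the error has to be small at all trading dates simultaneously, which calls for tail estimates at each date.

The exponent $1/\beta$ is familiar from the quantization of L\'evy processes \citep{LP,AD}, and our four-layer networks encode the jump part by exit times in the spirit of \citet{AD}. Quantization cannot give the Gaussian term, because $N$ paths approximate Brownian motion only to order $(\log N)^{-1/2}$ \citep{DS}. The exponent $3/2$ appears in the lower bound of \citet{CDMR} for randomized integration of Lipschitz functionals. Like them, we use disjoint bumps with arbitrary signs, which we combine with a Vapnik--Chervonenkis (VC) argument of the kind used by \citet{MR}.

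The paper makes three contributions.
\begin{enumerate}[label=\Roman*.]
\item We prove a dimension-free estimate for the oscillation of a function on random boxes (Lemma~\ref{lem:box}). It yields approximation by quotients of sparse Haar sums, with a degree that is logarithmic in the inverse failure probability (Theorem~\ref{thm:ratio}).
\item We construct adapted networks for Lipschitz functionals of a L\'evy process (Propositions~\ref{prop:deep} and~\ref{prop:shallow}) and assemble them into strategies. This also gives an error bound for arbitrary $X$-integrable integrands (Corollary~\ref{cor:all}).
\item We prove matching lower bounds directly in $\mathcal T_\sm$, with no restriction on depth, weights or the number of observations.
\end{enumerate}

Section~\ref{sec:tools} contains the finite-dimensional results. Section~\ref{sec:rv} treats a single trading decision. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Section~\ref{sec:int}, and Section~\ref{sec:end} lists what remains open.

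\section{Neural networks and Lipschitz functions of many variables}\label{sec:tools}

\begin{definition}[Neural network]
A \emph{$\psi$-network} with $L$ hidden layers consists of finitely many units arranged in $L$ layers. Each unit applies $\psi$ to its \emph{argument}, an affine function of the input and of the units in earlier layers. The output is a linear combination of the units. In a \emph{threshold network}, each unit applies $\one_{(0,\infty)}$ or $\one_{[0,\infty)}$ instead of $\psi$.
\end{definition}

\begin{lemma}\label{lem:threshold}
Let $g$ be a threshold network and $\Xi$ a random input. Then $g(\Xi)$ is an $L^2$-limit of $\psi$-networks with the same layers and number of units, evaluated at $\Xi$.
\end{lemma}

\begin{proof}
Go through the units in the order of the layers. Lower the bias slightly for $\one_{(0,\infty)}$ and raise it slightly for $\one_{[0,\infty)}$, avoiding atoms. This makes each argument almost surely nonzero and changes the output on an event of arbitrarily small probability. Now replace the threshold functions by $\psi(\kappa\,\cdot)$ and let $\kappa\to\infty$. By induction over the layers, all units converge almost surely, and they are bounded.
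\end{proof}

For $g\colon\R^s\to\R$, let $\|g\|_{\mathcal B}$ be the infimum of $\int(1+|\omega|)\,\dd\mu$ over all positive measures $\mu$ with $g(x)=\int\cos(\omega\cdot x+\theta)\,\mu(\dd\omega,\dd\theta)$. This norm is submultiplicative and does not increase when translates of $g$ are averaged. An affine substitution with linear part $T$ multiplies it by at most $1\vee\|T\|$. The following lemma is a version of the sampling argument of Maurey and \citet{Bar}.

\begin{lemma}\label{lem:barron}
Let $B,R\ge1\ge\delta>0$, $\|g\|_{\mathcal B}<B$ and $\E|\Xi|^2\le R^2$. There is a threshold network $\tilde g$ with one hidden layer and at most $CR(B/\delta)^5$ units such that $\|g(\Xi)-\tilde g(\Xi)\|_2\le\delta$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Put $\eta=\delta/(3B)$. Discarding the frequencies $|\omega|>1/\eta$ costs at most $\delta/3$. Sample $\lceil\eta^{-2}\rceil$ points from the normalized remaining measure. By the variance bound for a sample mean, some realization gives a combination of cosines with total weight at most $B$ and additional $L^2$-error at most $\delta/3$. Replace each cosine by a step function of $u=\omega\cdot x$ that is within $\eta/2$ of it for $|u|\le2R/\eta^2$ and zero elsewhere. This takes $O(R/\eta^3)$ units, and its $L^2$-error is at most $\eta$ by Chebyshev's inequality.
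\end{proof}

\subsection{Rational approximation on the cube}

Let $I=[0,1]^M$, with Lebesgue measure $|\cdot|$. Fix $\delta\in(0,\infty)^M$, $\eps>0$ and a continuous $f\colon I\to[-1,1]$ such that
\begin{equation}\label{eq:mod}
|f(x)-f(y)|\le\eps\quad\text{whenever }|x_i-y_i|\le\delta_i\text{ for all }i.
\end{equation}
For $r\in(0,\infty)^M$, put $Q(x,r)=\{y\in I:|y_i-x_i|<r_i\text{ for all }i\}$ and $A_r=\bigcup_{x\in A}Q(x,r)$. The next lemma allows some of the radii to be large, as long as their means are small. A first-order relation between such enlargements and coordinate influences is found in \citet{KMS}; see also \citet{Au} for functions that are Lipschitz in the maximum norm.

\begin{lemma}\label{lem:box}
Let $r_1,\dots,r_M$ be independent positive random variables with $\E r_i\le\delta_i$, and put $\rho(x)=\PP\bigl(\sup_{y\in Q(x,r)}|f(y)-f(x)|\le3\eps\bigr)$. Then $|\{\rho\le\tau\}|\le3\tau$ for all $\tau>0$.
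\end{lemma}

\begin{proof}
The $t$-neighbourhood in $[0,1]$ of a non-empty set $S$ has measure $|\overline S|+\sum_G\min(|G|,c_Gt)$. Here $G$ runs through the components of $[0,1]\setminus\overline S$, and $c_G\in\{1,2\}$. This is concave and nondecreasing in $t>0$. Each section of $A_r$ in direction $i$ is the $r_i$-neighbourhood of a set that does not depend on $r_i$. Hence $|A_r|$ is concave and nondecreasing in each radius separately, and $M$ applications of Jensen's inequality give $\E|A_r|\le|A_\delta|$.

For a Borel set $B$, take $A=I\setminus B_\delta$. Then $A_\delta\cap B=\emptyset$, and $Q(x',r)\subset B_\delta$ if and only if $x'\notin A_r$. Therefore
\begin{equation}\label{eq:inner}
|B|\le1-\E|A_r|=\int_{B_\delta}\PP\bigl(Q(x',r)\subset B_\delta\bigr)\,\dd x'.
\end{equation}

Now let $B=\{\rho\le\tau,\ l\eps\le f<(l+1)\eps\}$ with $l\in\mathbb Z$. Given $x'\in B_\delta$, choose $x\in B$ with $x'\in Q(x,\delta)$. For $y\in Q(x,r)$, the projection of $y+x'-x$ onto $I$ lies in $Q(x',r)\cap Q(y,\delta)$. Thus $Q(x',r)\subset B_\delta$ implies $Q(x,r)\subset(B_\delta)_\delta$, and $|f-f(x)|\le3\eps$ on the latter set by \eqref{eq:mod}. The integrand in \eqref{eq:inner} is therefore at most $\rho(x)\le\tau$, so
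\[
|B|\le\tau|B_\delta|\le\tau\,\bigl|\{(l-1)\eps\le f<(l+2)\eps\}\bigr|.
\]
Summation over $l$ completes the proof.
\end{proof}

A Haar function of level $a\ge0$ has mean zero and unit $L^2$-norm, and is supported on a dyadic interval of length $2^{-a}$. The products $h(x)=\prod_{i\in S}h_i(x_i)$, with $S\subset\{1,\dots,M\}$ and Haar functions $h_i$ of levels $a_i$, form an orthonormal basis of $L^2(I)$. Put $\lambda(h)=\sum_{i\in S}\delta_i2^{a_i/2}$. The quotient below is an average conditioned on a successful observation, a device known in query complexity as postselection \citep{Aa}.

\begin{theorem}\label{thm:ratio}
Let $0<\tau\le\eps\wedge\frac12$. There are $G,D\in\operatorname{span}\{h:\lambda(h)\le24\log(1/\tau)\}$ such that $D>0$ and $|G/D-f|\le16\eps$ outside a set of measure at most $4\tau$.
\end{theorem}

\begin{proof}
Let $\ell_i\in\{0,1,\dots\}$ be independent with $\PP(\ell_i>a)=\exp(-\delta_i2^{a/2}/4)$ for $a\ge0$. The radii $r_i=2^{-\ell_i}$ satisfy $\E r_i\le\frac14\delta_i\sum_{a\ge0}2^{-a/2}\le\delta_i$.

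Partition $[0,1)^M$ into dyadic boxes with side lengths $r_i$. Let $D_\ell$ be the indicator of the union of those boxes on which $f$ oscillates by at most $6\eps$. Let $G_\ell$ equal the mean of $f$ on each such box and zero elsewhere. Average over $\ell$ to obtain $\overline D=\E D_\ell$ and $\overline G=\E G_\ell$. The box containing $x$ lies in $Q(x,r)$, so
\[
\overline D\ge\rho,\qquad|\overline G-f\overline D|\le6\eps\overline D.
\]

The coefficient $\langle D_\ell,h\rangle$ vanishes unless $\ell_i>a_i$ for all $i\in S$, an event of probability $e^{-\lambda(h)/4}$. By the Cauchy--Schwarz inequality, $\langle\overline D,h\rangle^2\le e^{-\lambda(h)/4}\,\E\langle D_\ell,h\rangle^2$. The orthogonal projection $D$ of $\overline D$ onto the stated span thus satisfies $\|D-\overline D\|_2^2\le\tau^6$. The same holds for the projection $G$ of $\overline G$.

By Lemma~\ref{lem:box} and Chebyshev's inequality, outside a set of measure $3\tau+2\tau^2\le4\tau$ we have $\overline D>\tau$ and $|D-\overline D|\vee|G-\overline G|\le\tau^2$. There, $D\ge\overline D/2$ and $|G-fD|\le6\eps\overline D+2\tau^2\le8\eps\overline D$.
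\end{proof}

\subsection{Resampling estimates}

For networks with one hidden layer we use linear approximations in place of quotients. Recall the Hoeffding decomposition of a square-integrable function $h$ of independent variables \citep{ES}. If $E_i$ integrates out the $i$-th variable, then $h$ is the orthogonal sum of the terms $h_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,h$. The operator $\Pi_kh=\sum_{|S|\le k}h_S$ is the orthogonal projection onto the sums of functions of at most $k$ variables. The \emph{resampling semigroup} $T_th=\sum_Se^{-t|S|}h_S$ averages $h$ after each variable has been replaced, independently with probability $1-e^{-t}$, by an independent copy.

\begin{lemma}\label{lem:gauss}
Let the variables be standard normal, and let $f$ be bounded and $\Lambda$-Lipschitz for the maximum norm. Then $\|(1-T_t)^2f\|_p\le16pt\Lambda$ for all $p\ge2$ and $t>0$.
\end{lemma}

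\begin{proof}
We start with the rotation argument of Maurey and Pisier \citep{Pi}. Let $\xi,\hat\xi$ be independent standard normal vectors. Independently, let each $\theta_i$ equal $\pi/2$ with probability $1-e^{-t}$ and $0$ otherwise. Put $\xi_i(u)=\xi_i\cos(u\theta_i)+\hat\xi_i\sin(u\theta_i)$, so that $\xi'=\xi(1)$ is the resampled vector. Given $\theta$, the vector $\xi(u)$ is standard normal and independent of its derivative in $u$. Integration over $u$ shows that $\E|\phi(\xi)-\phi(\xi')|\le2t\,\E\sum_i|\partial_i\phi(\xi)|$ for Lipschitz $\phi$.

Write $a^{\langle q\rangle}=|a|^q\operatorname{sgn}a$. Distinguishing equal and opposite signs gives $(a-b)(a^{\langle p-1\rangle}-b^{\langle p-1\rangle})\le2|a^{\langle p\rangle}-b^{\langle p\rangle}|$. Let $g$ be bounded and $\Lambda'$-Lipschitz, so that $\sum_i|\partial_ig|\le\Lambda'$. Since $(\xi,\xi')$ is exchangeable,
\[
\E\bigl[(g-T_tg)\,g^{\langle p-1\rangle}\bigr]\le\E\bigl|g^{\langle p\rangle}(\xi)-g^{\langle p\rangle}(\xi')\bigr|\le2pt\Lambda'\|g\|_p^{p-1}.
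\]
Use this at the times $t$ and $2t$, and put $R=(1+T_t)^2/4$. H\"older's inequality gives $\|g\|_p\le\|Rg\|_p+2pt\Lambda'$. For $g=(1-T_t)^2f$ we may take $\Lambda'=4\Lambda$, and $Rg=(1-T_{2t})^2f/4$. The bounded function $w(t)=\|(1-T_t)^2f\|_p$ thus satisfies $w(t)\le w(2t)/4+8pt\Lambda$. The claim follows by iteration.
\end{proof}

\begin{lemma}\label{lem:rare}
Let the variables $Z_1,\dots,Z_m$ satisfy $\PP(Z_i\ne0)\le k/(200m)$. If $|h|\le1$, then $\|h-\Pi_kh\|_2\le e^{-k}$.
\end{lemma}

\begin{proof}
For $|A|=k$, the function $\prod_{i\in A}(1-E_i)h$ is a conditional expectation of a $k$-fold difference formed with independent copies of $Z_i$, $i\in A$. This difference is bounded by $2^k$ and vanishes unless each of these variables differs from its copy. Hence
\[
\|h-\Pi_kh\|_2^2\le\sum_{|A|=k}\Bigl\|\prod_{i\in A}(1-E_i)h\Bigr\|_2^2\le\binom mk4^k\Bigl(\frac k{100m}\Bigr)^k\le\Bigl(\frac{4e}{100}\Bigr)^k\le e^{-2k}.\qedhere
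\]
\end{proof}

\section{Neural network approximation of Lipschitz functionals}\label{sec:rv}

Let $\mathrm{Lip}_i$ be the set of functions $f\colon(\R^d)^i\to[-1,1]$ with $|f(x)-f(y)|\le\max_l|x_l-y_l|$.

\begin{assumption}
In this section, $Y\in\mathcal Y_\beta$, $a\ge1$, the number $n$ is large, and $m\in[n,n^a]$ is a power of two. We put $t_l=l/m$ and fix $F=f(Y_{t_1},\dots,Y_{t_i})$ with $0\le i\le m$ and $f\in\mathrm{Lip}_i$. The constants $c,C>0$ may change from line to line. They and the lower bound on $n$ depend only on $d,\beta,a$.
\end{assumption}

Set
\[
k=\Bigl\lceil\frac n{\log n}\Bigr\rceil,\qquad r=\Bigl(\frac{200}k\Bigr)^{1/\beta},\qquad\eps(n)=\one_{\{\Sigma\ne0\}}\frac{\log n}{n^{3/2}}+\one_{\{\nu\ne0\}}\Bigl(\frac{\log n}n\Bigr)^{1/\beta}.
\]
We split $Y=Y^c+J$ into independent parts. If $\beta=2$ and $\nu\ne0$, we take $Y^c=0$. Otherwise, $Y^c$ is the continuous martingale part of $Y$. In both cases, \eqref{eq:Y} shows that the Gaussian covariance $\Sigma_J$ of $J$ satisfies
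\begin{equation}\label{eq:J}
\operatorname{tr}\Sigma_J+\int(|x|^2\wedge r^2)\,\nu(\dd x)\le r^{2-\beta}=r^2k/200.
\end{equation}
To avoid small eigenvalues of $\Sigma$, take an auxiliary independent standard Brownian motion $B$ in $\R^d$. Put $\Gamma=(\Sigma+n^{-4}\mathrm{Id})^{1/2}$ and $W=\Gamma^{-1}(Y^c+n^{-2}B)$. If $Y^c\ne0$, then $W$ is a standard Brownian motion independent of $J$, and
\[
Y=\Gamma W+J-n^{-2}B,\qquad\|\Gamma\|\le2,\qquad\|\Gamma^{-1}\|\le n^2.
\]
If $Y^c=0$, everything concerning $W$ and $B$ is omitted below. If $\nu=0$, then $J$ is deterministic and is used without approximation.

By the L\'evy--Ciesielski construction, $(W_{t_l})_{l\le m}$ is a linear function of $dm$ independent standard normal coefficients $\xi_\iota$. These are an orthogonal transform of the normalized increments of $W$. They are grouped into levels $j=0,\dots,\log_2m$, with at most $d2^j$ coefficients at level $j$. Changing every coefficient of level $j$ by at most $u$ moves the path by at most $\sqrt d\,2^{-j/2}u$.

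\begin{proposition}\label{prop:deep}
There is a threshold network $g$ of finitely many observations $Y_s$, $s\le t_i$, with at most four hidden layers and $e^{Cn}$ units, such that
\[
\bigl\|\bigl(|F-g|-C\eps(n)\bigr)_+\bigr\|_2\le n^{-a}.
\]
The units that enter its output depend on the observations only through other units.
\end{proposition}

\begin{proof}
Call an event \emph{negligible} if its probability is at most $Cn^{-3a}$. A \emph{box} is a product of intervals.

\emph{Step 1: Encoding $J$.} Let $b_r=\E J_1-\int_{|x|>r}x\,\nu(\dd x)$, so that $|b_r|\le2/r$. The process $\bar J_t=J_t-b_rt$ is the sum of a martingale and of the jumps larger than $r$. By \eqref{eq:J} and Doob's inequality, it leaves the ball of radius $r$ by time $t$ with probability at most $tk/200$. The waiting times between successive displacements by more than $r$ are therefore independent and stochastically larger than the uniform law on $[0,200/k]$. Hence $k$ such displacements occur in $[0,1]$ with probability at most $(k/200)^k/k!\le e^{-k}$.

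Tile $\R^d$ by half-open cubes of side $2r$. By averaging over translations of the tiling, we can arrange that the event that some $\bar J_{t_l}$, $1\le l\le m$, lies within $e^{-n}$ of a face is negligible. Let $c_0$ be the cube containing $0$. Put $c_l=c_{l-1}$ if $\bar J_{t_l}$ lies in $c_{l-1}$ or one of its $3^d-1$ neighbours. Otherwise let $c_l$ be the cube containing $\bar J_{t_l}$.

The sequence $(c_l)$ determines every $J_{t_l}$ up to $Cr$, and each of its values corresponds to a box in $(\bar J_{t_l})_{l\le m}$. Each change of cube requires a displacement by more than $2r$ since the previous change. Outside a negligible event, there are thus at most $k$ changes and $\bar J^*\le n^{3a}/r$. This leaves at most $(mn^C)^k\le e^{Cn}$ sequences.

\emph{Step 2: Reduction to uniform variables.} Put $x_j=2^j/n$ and $L_j=\lceil1+4\log(1\vee x_j)\rceil$. For a coefficient of level $j$, partition $\R$ into $(-\sqrt{L_j},\sqrt{L_j})$ and the intervals $\pm[\sqrt l,\sqrt{l+1})$, $l\ge L_j$. Let $\mathsf i$ be the list of the intervals containing the $\xi_\iota$. The intervals with index $l$ have mass at most $e^{-l/2}$, so
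\[
\sum_s\PP(\mathsf i=s)^{3/4}\le\exp\Bigl(Cn\sum_jx_j(1\vee x_j)^{-3/2}\Bigr)\le e^{Cn}.
\]
The values of $\mathsf i$ with probability below $e^{-C'n}$ thus have total probability at most $e^{Cn-C'n/4}$. Taking $C'$ large, we find a set of at most $e^{Cn}$ values that contains the \emph{state} $\mathsf s=(\mathsf i,(c_l))$ outside a negligible event.

Let $\mathsf M$ be the distribution function of the median of $19$ independent uniform variables. Its density is proportional to $u^9(1-u)^9$. Let $q$ be the quantile function of the normal law conditioned on one of the above intervals. We claim that
\begin{equation}\label{eq:lip}
(q\circ\mathsf M)'\le C(1\vee x_j)^{1/5}.
\end{equation}
The outer intervals have length at most one, and the normal density $\varphi$ varies on them by a factor of at most $e^{1/2}$. So $q'\le C$ there. On the central interval, $q'\le1/\varphi(q)$. Moreover, $\varphi(q)\ge\varphi(\sqrt{L_j})\ge c(1\vee x_j)^{-2}$, and the Gaussian tail bound gives $\varphi(q(t))\ge c\min(t,1-t)$. For $u\le1/2$ we obtain $(q\circ\mathsf M)'(u)\le Cu^9/\max\{(1\vee x_j)^{-2},u^{10}\}$. This and symmetry prove \eqref{eq:lip}.

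Write $\xi_\iota=q(\mathsf M(S_\iota))$, where $q$ belongs to the interval containing $\xi_\iota$. Using fresh uniform variables $\omega_1,\dots,\omega_{18}$ for each $\iota$, let $\mathsf u_\iota\in[0,1]^{19}$ be a uniform random permutation of
\[
S_\iota\omega_1,\dots,S_\iota\omega_9,\quad S_\iota,\quad S_\iota+(1-S_\iota)\omega_{10},\dots,S_\iota+(1-S_\iota)\omega_{18}.
\]
Then $\mathsf u=(\mathsf u_\iota)$ is uniform on $[0,1]^{19dm}$ and independent of $\mathsf s$, and $S_\iota$ is the median of $\mathsf u_\iota$. Denote all auxiliary uniform variables and permutations by $\omega$. For fixed $\omega$ and $\mathsf s$, every coordinate of $\mathsf u_\iota$ is a nondecreasing function of $\xi_\iota$. Consequently, for fixed $\omega$, each event $\{\mathsf s=s,\ \mathsf u\in\text{a box}\}$ is a box in the variables $(\xi,(\bar J_{t_l})_l)$.

\emph{Step 3: Three hidden layers.} For a state $s$, let $f_s(u)$ be the value of $f$ on the sum of the encoded path of $J$ and the path $\Gamma W$ reconstructed from $s$ and $u$. Outside a negligible event $n^{-2}B^*\le n^{-3/2}$, and then $|F-f_{\mathsf s}(\mathsf u)|\le C\eps(n)$. If $Y^c=0$, then $f_{\mathsf s}$, restricted to the retained states, is a combination of box indicators, which needs two layers, and we go to Step~5.

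Otherwise, give the coordinates of level $j$ the radius $\delta_j=w_jn^{-1}\log n$, where $w_j=x_j^{3/4}\wedge x_j^{1/4}$. The median is $1$-Lipschitz for the maximum norm. By \eqref{eq:lip}, moving all coordinates by at most their radii changes $f_s$ by at most
\[
C\sum_j2^{-j/2}(1\vee x_j)^{1/5}\delta_j=C\frac{\log n}{n^{3/2}}\sum_j\bigl(x_j^{1/4}\wedge x_j^{-1/20}\bigr)\le C\frac{\log n}{n^{3/2}}=:\eps.
\]
Apply Theorem~\ref{thm:ratio} to $f_s$ with $\tau=n^{-3a}$, obtaining $G_s$ and $D_s$. Each Haar product that occurs satisfies $\sum w\,2^{b/2}\le72an$, where the sum runs over its factors, $w$ is the weight of the coordinate and $b$ is the Haar level. The number of these products is at most
\[
e^{72an}\prod_j\Bigl(1+\sum_{b\ge0}2^be^{-w_j2^{b/2}}\Bigr)^{19dnx_j}\le e^{Cn},
\]
because the bracket is at most $Cw_j^{-2}$ for $x_j\le1$ and at most $1+Ce^{-w_j}$ for $x_j>1$. Only $Cn$ coordinates have weight below one. Each product therefore has at most $Cn$ factors and is a combination of at most $2^{Cn}$ box indicators.

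Let $G=\sum_s\one_{\{\mathsf s=s\}}G_s(\mathsf u)$ and $D=\sum_s\one_{\{\mathsf s=s\}}D_s(\mathsf u)$, with sums over the retained states. By Step~2, for fixed $\omega$ both are combinations of $e^{Cn}$ box indicators in $(\xi,\bar J)$. One layer compares single coordinates with constants, a second computes the box indicators, and a third gives
\[
g=-1+\eps\sum_{1\le l\le2/\eps}\one_{\{G>(-1+l\eps)D\}}.
\]
We have $|g|\le1$. Since $\mathsf u$ is independent of $\mathsf s$, Theorem~\ref{thm:ratio} gives $|F-g|\le C\eps(n)$ outside a negligible event.

\emph{Step 4: Recovering $Y^c$ from $Y$.} If $\nu=0$, then $Y^c_t=Y_t-\E Y_t$ and nothing is needed. In the remaining case, $\beta<2$. The first layer above contains at most $e^{Cn}$ thresholds, and $\xi$ is independent of $\omega$. By this and the choice of the tiling, outside a negligible event all coordinates are at distance at least $e^{-Cn}$ from their thresholds. It therefore suffices to compute $(Y^c_{t_l})_l$ with $L^2$-error $e^{-C'n}$, for a large constant $C'$, in one additional layer.

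We truncate small increments, as in threshold estimation of volatility \citep{Ma}. Let $h\le1/m$ be dyadic, put $\kappa=h^{1/3}$, and let $\chi$ clip each coordinate to $[-\kappa,\kappa]$. Then
\[
|\chi(Y_h)-Y^c_h|\le\bigl(|J_h|\wedge2\sqrt d\kappa\bigr)+|Y_h^c|\one_{\{|Y^c_h|>\kappa\}}.
\]
Splitting $J$ at the jump size $\kappa$ as in Step~1, and using $\E|Y_h^c|^4\le Ch^2$, we get
\[
\E|\chi(Y_h)-Y_h^c|^2\le C(h\kappa^{2-\beta}+h^2\kappa^{-2})\le Ch^{1+c}.
\]
By Doob's inequality, the centred partial sums of $\chi(Y_{lh}-Y_{(l-1)h})$ approximate $Y^c$ uniformly on the grid, with $L^2$-error $Ch^{c/2}$. Replace $\chi$ by a coordinatewise step function within $h^2$ of it. This adds an error $Ch$ and uses $Ch^{-3}$ units in total. It remains to take $h$ of order $e^{-C''n}$.

\emph{Step 5: Adaptedness.} The variables $\omega$, $B$ and $(Y_s-Y_{t_i})_{s\ge t_i}$ are independent of $\mathcal F_{t_i}$. By Fubini's theorem, we can fix their values so that $\PP(|F-g|>C\eps(n))\le Cn^{-3a}$ still holds. They are then absorbed into the biases. Since $|F-g|\le2$, the claim follows.
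\end{proof}

\begin{proposition}\label{prop:shallow}
Suppose that $\beta=2$ or that $\nu$ is concentrated on $\ker\Sigma$. There is a function $g$ with $\|g\|_{\mathcal B}\le e^{Cn}$ and
\[
\bigl\|\bigl(|F-g(Y_{t_1},\dots,Y_{t_i})|-C(\log n)^{5/2}\eps(n)\bigr)_+\bigr\|_2\le n^{-a}.
\]
\end{proposition}

\begin{proof}
By assumption, $Y^c_t$ is zero or the orthogonal projection of $Y_t-\E Y_t$ onto the range of $\Sigma$. Hence the coefficients $\xi_\iota$ and the increments $J_{t_l}-J_{t_{l-1}}$ form an affine function of $(Y_{t_l},B_{t_l})_l$, whose linear part has norm at most $n^C$. Add independent centred normal noise of standard deviation $s=r\eps(n)/(mn)$ to each of their coordinates. Call the resulting family of independent variables $\zeta$, and let $\tilde F$ be the value of $f$ on the path reconstructed from $\zeta$. Put $p=4a\log n$ and $t=p/k$. Then $\|F-\tilde F\|_p\le C\eps(n)$.

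\emph{Step 1: Smoothing.} Write the noisy increments of $J$ as $Z_l'+Z_l''$, where $Z_l''$ is the sum of the jumps larger than $r$ and $Z'_l$ is the independent remainder. Let $T'_t$ resample the $Z_l'$. Let $\hat Z_l'$ be an independent copy of $Z'_l$ and $v$ a unit vector. The L\'evy--Khintchine formula and \eqref{eq:J} give $\E\exp(v\cdot(Z_l'-\hat Z_l')/r)\le e^{3k/m}$. Resampling thus changes the path by a symmetric random walk $R$ with
\[
\E e^{v\cdot R_m/r}\le\bigl(1+t(e^{3k/m}-1)\bigr)^m\le e^{20p}.
\]
Doob's inequality yields $\PP(\max_l|R_l|>\lambda r)\le2d\,e^{20p-\lambda/\sqrt d}$, and hence $\|\tilde F-T_t'\tilde F\|_p\le Cpr$.

Let $T_t$ resample the noisy Gaussian coefficients of the levels with $2^j>k$. In these variables, $T_t'\tilde F$ is $Ck^{-1/2}$-Lipschitz for the maximum norm. Put $F^\circ=(2T_t-T_{2t})T'_t\tilde F$, so that $|F^\circ|\le3$. Lemma~\ref{lem:gauss}, rescaled and applied conditionally on the other variables, gives $\|T'_t\tilde F-F^\circ\|_p\le Cp^2k^{-3/2}$. Therefore $H=\E[F^\circ\mid\zeta]$ satisfies $|H|\le3$ and
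\begin{equation}\label{eq:H}
\|F-H\|_p\le\delta:=C(\log n)^{5/2}\eps(n),\qquad\text{so}\qquad\bigl\|(|F-H|-e\delta)_+\bigr\|_2\le\delta e^{1-p/2}.
\end{equation}

\emph{Step 2: Truncation.} Apply $\Pi_k$ to $F^\circ$ separately in the resampled Gaussian coefficients, in $Z'$ and in $Z''$. The $L^2$-errors are at most $2e^{-p}$, $e^{-p}$ and $3e^{-k}$. The first two bounds follow from the multipliers of the semigroups, and the third from \eqref{eq:J} and Lemma~\ref{lem:rare}. There are at most $2dk$ other Gaussian coefficients. By independence, conditioning on $\zeta$ maps a function of some Gaussian coefficients and some pairs $(Z_l',Z_l'')$ to a function of the corresponding members of $\zeta$. With $k'=(2d+3)k$ and the decomposition taken in $\zeta$, we conclude that $\|H-\Pi_{k'}H\|_2\le6e^{-p}$. By its definition, $\Pi_{k'}H$ is a signed sum of at most $(Cm)^{k'}\le e^{Cn}$ functions $\E[H\mid\zeta_S]$ with $|S|\le k'$, each bounded by $3$.

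\emph{Step 3: Fourier bounds.} For such a set $S$, let $\Theta(y)=\prod_{l\in S}(1+|y_l|)$. Then $\E\Theta(\zeta_S)\le C^k$ and $\int\Theta^{-d-1}\dd y\le C^k$. Set the corresponding term to zero on $\{\Theta>e^{\kappa n}\}$. This changes it by at most $C^ke^{-\kappa n/2}$ in $L^2(\PP)$, so a large constant $\kappa$ makes the total change at most $e^{-n}$. The modified term has Lebesgue $L^1$-norm at most $C^ke^{(d+1)\kappa n}$. Integrating out the noise multiplies its Fourier transform by $e^{-s^2|\omega|^2/2}$. The result has $\mathcal B$-norm at most $e^{Cn}(C/s)^{Ck}\le e^{C'n}$.

Finally, let $g(Y_{t_1},\dots,Y_{t_i})$ be the conditional expectation of the modified sum given $\mathcal F_{t_i}$. After the noise has been integrated out, this amounts to an affine substitution and an average of translates. Thus $\|g\|_{\mathcal B}\le e^{Cn}$. The error bound follows from \eqref{eq:H}, Steps~2 and~3, and Jensen's inequality for $x\mapsto(|x|-e\delta)_+^2$.
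\end{proof}

\section{Approximation rates and stochastic integration}\label{sec:int}

From now on, $m\ge2$ is a power of two, $t_i=i/m$, and integrands vanish at time zero.

\begin{definition}\label{def:V}
Let $\gamma>0$ and $K\ge1$. An adapted c\`agl\`ad process $V$ belongs to $\mathcal V(\gamma,K)$ if, for every $m$, there are $f_{m,i}\in\mathrm{Lip}_{i+1}$ such that $\|(V-V^{(m)})^*\|_2\le Km^{-\gamma}$, where
\[
V_t^{(m)}=f_{m,i}(Y_{t_1},\dots,Y_{t_i},Y_{t-}),\qquad t\in(t_i,t_{i+1}],\quad0\le i<m.
\]
\end{definition}

\begin{definition}\label{def:A}
For $\eta>0$, put $\sigma_i=t_{i+1}\wedge\inf\{t\ge t_i:|Y_t-Y_{t_i}|>\eta\}$. The class $\mathcal A_{N,L}$ consists of the processes
\[
U=\sum_lg_l(\tau_l,Y_{s_1\wedge\tau_l},\dots,Y_{s_q\wedge\tau_l})\one_{(\tau_l,\tau_{l+1}]}.
\]
Here the $s_j$ are deterministic, and the $g_l$ are $\psi$-networks with at most $L$ hidden layers and at most $N$ units altogether. The finitely many trading times $\tau_0\le\tau_1\le\cdots$ are either deterministic or equal to $t_0,\sigma_0,t_1,\sigma_1,\dots,t_m$ for some $m$ and $\eta$.
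\end{definition}

\begin{remark}
Some restriction on the trading times is needed if $N$ is to measure complexity. For $A\in\mathcal F_s$, the process $\one_A\one_{(s,t]}$ equals $\one_{(s,\tau]}$ with the stopping time $\tau=t\one_A+s\one_{A^{\mathsf c}}$. Arbitrary stopping times could therefore make all the decisions, leaving only constants to the networks.
\end{remark}

\begin{lemma}\label{lem:exit}
Let $Y\in\mathcal Y_\beta$, and let $\Omega_{m,\eta}$ be the event that $|Y_t-Y_{\sigma_i}|>\eta$ for some $i<m$ and $t\in[\sigma_i,t_{i+1}]$. Then $\PP(\Omega_{m,\eta})\le100/(m\eta^4)$.
\end{lemma}

\begin{proof}
Doob's inequality gives $\E\sup_{s\le t}|Y_s|^2\le10t$ for $t\le1$. The event requires two successive displacements by more than $\eta$ within one grid interval. By the strong Markov property, its probability is at most $m(10/(m\eta^2))^2$.
\end{proof}

\begin{example}
Let $|v|\le1$, and let $v$ be $1$-Lipschitz for the maximum of the norms of its four arguments. Then
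\[
V_t=v\Bigl(t,\ Y_{t-},\ \sup_{s<t}Y^1_s,\ \int_0^tY_s\,\dd s\Bigr),\qquad0<t\le1,
\]
belongs to $\mathcal V(1/4,K)$ for an absolute constant $K$. Indeed, outside $\Omega_{m,\eta}$ and for $t\in(t_i,t_{i+1}]$, every $Y_s$ with $s<t$ is within $2\eta$ of one of $0,Y_{t_1},\dots,Y_{t_i},Y_{t-}$. Integrating the tail bound of Lemma~\ref{lem:exit} shows that the discrete maximum has uniform $L^2$-error $O(m^{-1/4})$. Replacing $t$ by $t_i$ and the integral by $m^{-1}\sum_{l\le i}Y_{t_l}$ costs $O(m^{-1/2})$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n$ be large. Put $\eta=\eps(n)$ for (a) and $\eta=(\log n)^{5/2}\eps(n)$ for (b). Let $m$ be the smallest power of two exceeding $n\vee\eta^{-6}\vee\eta^{-1/\gamma}$, and let $\mathcal Z=\eta\mathbb Z^d\cap[-2/\eta,2/\eta]^d$. Choose $a$, depending only on $d,\beta,\gamma$, with $m\,\#\mathcal Z\le\eta n^a$.

Let $\phi\ge0$ vanish outside $[-1,1]^d$ and satisfy $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)=1$. For (a) we take $\phi=\one_{[0,1)^d}$, and for (b) we take $\phi$ smooth. Put $\phi_z(y)=\phi((y-z)/\eta)$. For $i<m$ and $z\in\mathcal Z$, let $g_{i,z}$ be the approximation of $F_{i,z}=f_{m,i}(Y_{t_1},\dots,Y_{t_i},z)$ from Proposition~\ref{prop:deep} or~\ref{prop:shallow}, respectively. Then $\Delta=\max_{i,z}|F_{i,z}-g_{i,z}|$ satisfies
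\[
\|\Delta\|_2\le C\eta+m\,\#\mathcal Z\,n^{-a}\le C\eta.
\]

Let $\tilde U$ be the strategy that takes the position $\sum_{z\in\mathcal Z}g_{i,z}\phi_z(Y_\tau)$ at the times $\tau\in\{t_i,\sigma_i\}$. The event $\Omega'=\Omega_{m,\eta}\cup\{Y^*>1/\eta\}$ has probability at most $C\eta^2$. Outside it, $\sum_z\phi_z(Y_\tau)=1$, and $|Y_{t-}-Y_\tau|\le\eta$ as long as the position is held. Since always $|\tilde U|\le1+\Delta$, we obtain
\[
(V^{(m)}-\tilde U)^*\le\Delta+(1+\sqrt d)\eta+2\one_{\Omega'}.
\]
Hence $\|(V-\tilde U)^*\|_2\le C\eta$.

Each position is a function of stopped observations, because $Y_\tau=Y_{t_{i+1}\wedge\tau}$. In case (a), the units entering the output of $g_{i,z}$ have bounded arguments. To multiply such a unit by $\phi_z(Y_\tau)$, subtract from its argument a large multiple of the number of violated inequalities defining the cube. This number is computed in the first layer. Each position is therefore a threshold network with at most four hidden layers and $e^{Cn}$ units. In case (b), $\|\phi_z\|_{\mathcal B}\le C/\eta$, so each position has $\mathcal B$-norm at most $e^{Cn}$. Lemma~\ref{lem:barron}, with $R^2=10(m+1)$, approximates it within $\eta/m$ by one layer of $e^{Cn}$ units.

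In both cases, Lemma~\ref{lem:threshold} replaces the $2m$ threshold networks by $\psi$-networks, with $L^2$-error at most $\eta/m$ each. The resulting strategy has error at most $C\eta$ and at most $e^{C_1n}$ units. Taking $n=(\log N)/C_1$ proves (a) and (b).

For (c), the linear map $H\mapsto H\cdot X$ is continuous from the adapted c\`agl\`ad processes with the ucp topology to $\mathcal T_\sm$; see, for instance, the proof of Theorem~4.5 in \citet{AS}. It therefore maps the bounded sequence $\delta_N^{-1}(V-U^N)$ to a bounded sequence. If $X=M+A$ and $|H|\le1$, Davis' inequality gives
\[
\E\bigl(H(V-U^N)\cdot X\bigr)^*\le C\,\E\bigl[(V-U^N)^*\bigl([M]_1^{1/2}+\operatorname{Var}(A)_1\bigr)\bigr].
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The theorem also bounds the error for general integrands. For square-integrable drivers on $[0,1]$, this recovers the density of algorithmic integrals. Let $\omega_X(\delta)$ be the supremum of $\|H\cdot X\|_\sm$ over all adapted c\`agl\`ad $H$ with $\|H^*\|_2\le\delta$. By the continuity just used, $\omega_X(0+)=0$.

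\begin{corollary}\label{cor:all}
Let $Y\in\mathcal Y_2$, let $X$ be a semimartingale, and let $V$ be predictable and $X$-integrable. For $N\ge N_0$,
\[
\inf_{U\in\mathcal A_{N,1}}\|(V-U)\cdot X\|_\sm\le\inf_{\lambda>0,\,V'\in\mathcal V}\Bigl\{\|(V-\lambda V')\cdot X\|_\sm+\omega_X\Bigl(C\lambda\frac{(\log\log N)^3}{(\log N)^{1/2}}\Bigr)\Bigr\},
\]
and the right-hand side tends to zero.
\end{corollary}

\begin{proof}
The inequality follows from Theorem~\ref{thm:upper}(b) with $\beta=2$. Consider the dyadic step processes whose coefficients are bounded Lipschitz functions of finitely many past dyadic observations. Each of them has a positive multiple in $\mathcal V$: represent it exactly on fine grids and by zero on the finitely many others. They form an algebra that generates the predictable $\sigma$-algebra on $(0,1]$ up to evanescent sets. As in \citet{AS}, the monotone class theorem and dominated convergence for stochastic integrals show that their integrals approximate $V\cdot X$.
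\end{proof}

\subsection{Lower bounds in the semimartingale topology}

Let $\psi$ be logistic or piecewise polynomial with finitely many pieces. Let $\mathcal G_{N,s}$ be the set of $\psi$-networks on $\R^s$ with at most $N$ units and any depth. We use the following result of \citet{GJ} and \citet{KM}; see also \citet[Chapter~8]{AB}. There is $C_0=C_0(\psi)$ such that the sets $\{g>0\}$, $g\in\mathcal G_{N,s}$, have VC dimension at most $(N+s+1)^{C_0}$.

\begin{lemma}\label{lem:vc}
Let $P_1,\dots,P_R$ be probability measures on $\R^s$, where $R\ge(N+s+1)^{2C_0}$ and $R$ exceeds an absolute constant. There are signs $\varsigma_1,\dots,\varsigma_R$ with $R^{-1}\sum_lP_l(\varsigma_lg\le0)\ge1/8$ for all $g\in\mathcal G_{N,s}$.
\end{lemma}

\begin{proof}
Suppose that for every sign vector $\varsigma$ some $g_\varsigma$ violates the bound. Draw $x_l\sim P_l$ independently. By Markov's inequality, with probability at least $1/2$ there are at most $R/4$ indices with $\varsigma_lg_\varsigma(x_l)\le0$. Hence, for some sample, at least $2^{R-1}$ sign vectors lie within Hamming distance $R/4$ of a pattern realized by $\mathcal G_{N,s}$. By Hoeffding's inequality, a ball of this radius has at most $2^Re^{-R/8}$ points. So at least $e^{R/8}/2$ patterns are realized. Sauer's lemma allows at most $(R+1)^{\sqrt R}$, a contradiction.
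\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $d=1$. We begin with four observations.
\begin{enumerate}[label=(\roman*)]
\item Let $D\subsetneq\R$ be a non-empty interval, $c'>0$, and $\varsigma\colon\{0,1\}^s\to\{\pm1\}$. Then
\[
\Psi_{\varsigma,D,c'}(z)=\varsigma\bigl((\one_D(z_i))_i\bigr)\,\min\Bigl\{c',\ \min_i\operatorname{dist}(z_i,\partial D)\Bigr\}
\]
is $1$-Lipschitz for the maximum norm. Indeed, if $z$ and $z'$ have different patterns, then a point of $\partial D$ lies between $z_i$ and $z_i'$ for some $i$.
\item Let $V$ be a step process on the dyadic grid of mesh $1/m_0$ that vanishes on $[0,1/2]$. Suppose that its values are $1$-Lipschitz functions of $(Y_{i/m_0})_{i\le m_0/2}$, bounded by $\alpha\le m_0^{-1/4}$. Then $V\in\mathcal V$: use $V^{(m)}=V$ for $m\ge m_0$ and $V^{(m)}=0$ otherwise.
\item For $U\in\mathcal A_{N,L}$ and $t>1/2$, the trading time in force at $t$ and the network used there are determined by the increments of $Y$ after time $1/2$.
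\item It suffices to find $\alpha\in[c\eps_N,1]$, $V\in\mathcal V$ and a martingale $X$ with $\|X_1\|_2\le1$ and $\E[X]_1^2\le2$ such that, for all $U$,
\begin{equation}\label{eq:goal}
\E\int_0^1\one_{\{|V_t-U_t|\ge\alpha\}}\,\dd\langle X\rangle_t\ge c.
\end{equation}
Indeed, $Z=(\one_{\{|V-U|\ge\alpha\}}\cdot X)_1$ then satisfies $\E Z^2\ge c$, and $\E Z^4\le C$ by the Burkholder--Davis--Gundy inequality. The Paley--Zygmund inequality gives $\PP(|Z|>c'')\ge c''$ for some $c''>0$. Testing with $H=\alpha\one_{\{|V-U|\ge\alpha\}}/(V-U)$ proves the first assertion. The second holds because $Z=0$ on $\{(V-U)^*<\alpha\}$.
\end{enumerate}

\emph{Case (a).} Choose a power of two $n\asymp\log N$ with $2^n\ge(N+n+1)^{2C_0}$, and put $m_0=4n$. The variables
\[
\xi_i=\sqrt{2n}\,\bigl(2W_{(2i-1)/m_0}-W_{(2i-2)/m_0}-W_{2i/m_0}\bigr),\qquad1\le i\le n,
\]
are independent, standard normal, and $6\sqrt n$-Lipschitz in the path. We have $W=W'+\sum_i\xi_ie_i$, where the $e_i$ are Schauder functions supported in $[0,1/2]$ and $W'$ is independent of $\xi$. By (iii), for $t>1/2$ and given $W'$, we have $U_t=g(\xi)$ for some $g\in\mathcal G_{N,n}$.

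The factor $\log\log N$ comes from unusually large gaps between the $\xi_i$. Put $\kappa=(\log n)/(4n)$, $q=(1-\kappa)^n\sim n^{-1/4}$ and $M=\lfloor1/(32q)\rfloor$. Let $G_1,\dots,G_M$ be adjacent intervals starting at $0$, each of Gaussian mass $\kappa$. Their lengths are at least $2\kappa$. Let $\theta_l$ be the midpoint of $G_l$, and let $A_l=\{\xi_i\notin G_l\text{ for all }i\}$. Then $\PP(A_l)=q$ and $\PP(A_l\cap A_{l'})=(1-2\kappa)^n\le q^2$ for $l\ne l'$.

Given $A_l$, the bits $\one_{\{\xi_i>\theta_l\}}$ are independent with bias $O(M\kappa)=o(n^{-1/2})$. By Pinsker's inequality, their joint law is within $o(1)$ of the uniform law in total variation. Apply Lemma~\ref{lem:vc} to the $2^n$ laws of $\xi$ given $A_l$ and these bits, and call the resulting signs $\varsigma^l$. With $I_l=(\frac12+\frac{l-1}{m_0},\frac12+\frac l{m_0}]$, set
\[
\alpha=\frac\kappa{6\sqrt n}\asymp\eps_N,\qquad V=\frac1{6\sqrt n}\sum_{l=1}^M\Psi_{\varsigma^l,(\theta_l,\infty),\kappa}(\xi)\,\one_{I_l}.
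\]
By (i) and (ii), $V\in\mathcal V$. For $t\in I_l$, we have $|V_t|=\alpha$ on $A_l$. Conditioning on $W'$ therefore gives $\PP(A_l,\ |V_t-U_t|\ge\alpha)\ge q/10$ for large $N$.

The events $A_l'=A_l\setminus\bigcup_{l'\ne l}A_{l'}$ are disjoint and belong to $\mathcal F_{1/2}$, and $\PP(A_l\setminus A_l')\le Mq^2\le q/32$. The martingale $X=\sqrt{m_0}\,\bigl(\sum_l\one_{A_l'}\one_{I_l}\bigr)\cdot W$ has $[X]_1\le1$. The left-hand side of \eqref{eq:goal} is at least $Mq(1/10-1/32)\ge c$.

\emph{Case (b).} Let $Y$ be the symmetric pure-jump L\'evy process with
\begin{equation}\label{eq:nu}
\nu=c_\beta\sum_{l\in\mathcal I}2^{l\beta}\bigl(\delta_{2^{-l}}+\delta_{-2^{-l}}\bigr),
\end{equation}
where $\mathcal I=\{0,1,2,\dots\}$ if $\beta<2$ and $\mathcal I=\{j\}$ if $\beta=2$. Summing geometric series shows that \eqref{eq:Y} holds for a small $c_\beta\in(0,1)$, independent of $j$. The martingale $X=Y$ satisfies $\dd\langle X\rangle_t\ge2c_\beta\,\dd t$ and $\E[X]_1^2\le2$.

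Put $r=2^{-j}$ and $k=c_\beta r^{-\beta}$. Choose $j$ minimal with $k\log k\ge C_1\log N$, for a large constant $C_1$. Then $r\asymp\eps_N$. Let $\varrho=r/32$, choose a power of two $m_0\in[100\varrho^{-2\beta},200\varrho^{-2\beta}]$, and put $s=m_0/2\ge k^2$. Let $z_1,\dots,z_s$ be the increments of $Y$ over the grid intervals in $[0,1/2]$. Let $b_i$ indicate a jump equal to $r$ in the $i$-th interval.

We first show that $z$ determines $b$ with a margin. Some interval contains two jumps of modulus at least $\varrho$ with probability at most $\varrho^{-2\beta}/m_0\le1/100$. Let $\Delta$ be the contribution of the smaller jumps to one increment. Since $\cosh(\theta y)-1\le y^2e^\theta$ for $|y|\le1$ and $\theta\ge0$, we have $\E e^{\theta\Delta/\varrho}\le\exp(e^\theta\varrho^{-\beta}/m_0)$. The choice $e^\theta=m_0\varrho^\beta\ge\sqrt{m_0}$ gives $\PP(|\Delta|>r/8)\le2e/m_0^2$. Put $D=(3r/4,5r/4)$. For large $N$, with probability at least $0.98$,
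\begin{equation}\label{eq:margin}
\one_D(z_i)=b_i\quad\text{and}\quad\operatorname{dist}(z_i,\partial D)\ge r/8\qquad\text{for all }i\le s.
\end{equation}

For integers $l\in[k/4,k]$, let $E_l$ be the event that exactly $l$ jumps in $[0,1/2]$ equal $r$ and that they lie in different intervals. The number of such jumps is Poisson with mean $k/2$, so $\PP(\bigcup_lE_l)\ge0.98$ for large $N$. Given $E_l$, the vector $b$ is uniform on a set of $\binom sl\ge k^{k/4}$ points, and we can write $Y=Y'+r\sum_ib_i\one_{[\vartheta_i,1]}$. Here $\vartheta_i$ is uniform on the $i$-th interval, and $(Y',\vartheta)$ is independent of $b$. By (iii), for $t>1/2$ and given $(Y',\vartheta)$, we have $U_t=g(b)$ with $g\in\mathcal G_{N,s}$.

For $C_1$ large, Lemma~\ref{lem:vc} applies to the Dirac measures at these $\binom sl$ points. The point sets for different $l$ are disjoint, so the resulting signs combine to a single function $\varsigma$ on $\{0,1\}^s$. Put
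\[
\alpha=r/128\le m_0^{-1/4},\qquad V=\tfrac12\Psi_{\varsigma,D,2\alpha}(z)\,\one_{(1/2,1]}.
\]
By (i) and (ii), $V\in\mathcal V$. On the event \eqref{eq:margin}, $V_t=\alpha\varsigma(b)$ for $t>1/2$. Hence $\PP(|V_t-U_t|\ge\alpha)\ge0.98/8-0.02>1/10$ for these $t$, which proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:end}

For square-integrable L\'evy drivers and the Lipschitz integrands in $\mathcal V(\gamma,K)$, both assertions of the approximation theorem of \citet{AS} hold with explicit rates, and one sequence of strategies serves all semimartingale integrators. For $\gamma\le1/4$, logistic or piecewise polynomial sigmoidal activations and at least four hidden layers, the worst-case order over $\mathcal Y_\beta$ is exact. The Gaussian part determines it when $\beta<2/3$, and the jumps determine it when $\beta\ge2/3$.

For one hidden layer, we have not determined the exact power of $\log\log N$. Nor have we shown that one layer benefits from $\beta<2$ for general drivers whose jumps and Gaussian part act in the same direction. Finally, the lower bound for jumps uses an atomic L\'evy measure. Individual drivers with a smooth L\'evy density, such as stable-like processes, may admit faster rates.

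\begin{thebibliography}{99}\small

\bibitem[Aaronson(2005)]{Aa} S.~Aaronson. Quantum computing, postselection, and probabilistic polynomial-time. \emph{Proceedings of the Royal Society A}, 461:3473--3482, 2005.

\bibitem[Adcock et~al.(2024)]{AGM} B.~Adcock, M.~Griebel, and G.~Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

\bibitem[Anthony and Bartlett(1999)]{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Arandjelovi\'c(2026)]{Ar} A.~Arandjelovi\'c. \'Emery generative adversarial networks. arXiv:2612.44938, 2026.

\bibitem[Arandjelovi\'c and Schmock(2026)]{AS} A.~Arandjelovi\'c and U.~Schmock. Algorithmic trading and stochastic integration. arXiv:2609.31578, 2026.

\bibitem[Aurzada and Dereich(2009)]{AD} F.~Aurzada and S.~Dereich. The coding complexity of L\'evy processes. \emph{Foundations of Computational Mathematics}, 9:359--390, 2009.

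\bibitem[Austin(2016)]{Au} T.~Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel Journal of Mathematics}, 211:221--238, 2016.

\bibitem[Barron(1993)]{Bar} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.

\bibitem[Buehler et~al.(2019)]{BGTW} H.~Buehler, L.~Gonon, J.~Teichmann, and B.~Wood. Deep hedging. \emph{Quantitative Finance}, 19:1271--1291, 2019.

\bibitem[Creutzig et~al.(2009)]{CDMR} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter. Infinite-dimensional quadrature and approximation of distributions. \emph{Foundations of Computational Mathematics}, 9:391--429, 2009.

\bibitem[Cybenko(1989)]{Cyb} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals, and Systems}, 2:303--314, 1989.

\bibitem[Dereich and Scheutzow(2006)]{DS} S.~Dereich and M.~Scheutzow. High resolution quantization and entropy coding for fractional Brownian motion. \emph{Electronic Journal of Probability}, 11:700--722, 2006.

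\bibitem[Efron and Stein(1981)]{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{The Annals of Statistics}, 9:586--596, 1981.

\bibitem[\'Emery(1979)]{Em} M.~\'Emery. Une topologie sur l'espace des semimartingales. \emph{S\'eminaire de Probabilit\'es}, 13:260--280, 1979.

\bibitem[Goldberg and Jerrum(1995)]{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Hornik(1991)]{Hor} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.

\bibitem[Karpinski and Macintyre(1997)]{KM} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences}, 54:169--176, 1997.

\bibitem[Keller et~al.(2012)]{KMS} N.~Keller, E.~Mossel, and A.~Sen. Geometric influences. \emph{The Annals of Probability}, 40:1135--1166, 2012.

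\bibitem[Kratsios et~al.(2026)]{KLS} A.~Kratsios, G.~Livieri, and P.~Schmocker. NeuralChaos: Optimal adapted approximation of square integrable predictable processes. arXiv:2607.14361, 2026.

\bibitem[Lanthaler(2024)]{Lan} S.~Lanthaler. Operator learning of Lipschitz operators: An information-theoretic perspective. arXiv:2406.18794, 2024.

\bibitem[Liu(2026)]{Liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

\bibitem[Luschgy and Pag\`es(2008)]{LP} H.~Luschgy and G.~Pag\`es. Functional quantization rate and mean regularity of processes with an application to L\'evy processes. \emph{The Annals of Applied Probability}, 18:427--469, 2008.

\bibitem[Maiorov and Ratsaby(1999)]{MR} V.~Maiorov and J.~Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constructive Approximation}, 15:291--300, 1999.

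\bibitem[Mancini(2009)]{Ma} C.~Mancini. Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scandinavian Journal of Statistics}, 36:270--296, 2009.

\bibitem[Pisier(1986)]{Pi} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\end{thebibliography}
\end{document}
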